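# Delivery Lags and the Limits of Network Formulations for Dynamic Inventory Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The single-product stochastic inventory problem without back orders reduces to a minimum-cost flow problem when delivery is immediate. We determine the delivery lags for which a compact reduction always exists, allowing correlated demands and prices that depend on past demand. For a lag of one period, three arcs per node of the scenario tree suffice. For every fixed longer lag we construct instances with $O(n^3)$ scenarios, $O(n^2)$ periods and integer demands of $O(n^2)$ digits that require at least $2^{n-1}$ arcs. The bound covers every network, with any supplies and capacities, whose arc costs are affine in the prices and whose minimum cost is exactly the optimal expected cost. It also holds for flow formulations of certain systems of difference constraints of treewidth three. It is a bound on formulations and does not imply computational hardness.

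## Introduction

El Agizy [1] showed that a dynamic inventory problem with finite demand distributions and immediate delivery is a network flow problem with upper-bounded variables. His reduction permits correlated demands and ordering costs that depend on demand. He also stated, without proof, that the network formulation applies when delivery is delayed. This paper determines how far that statement holds.

We consider a decision maker who orders one item in each period and receives it $\lambda$ periods later. Unused stock is carried forward, and unmet demand incurs a shortage cost and is not backlogged. (With back orders, the lag can be removed by a classical transformation [2].) We show that a network of linear size exists for $\lambda=1$, and that for each $\lambda\ge2$ some instances have no network of polynomial size with arc costs affine in the prices. The network may be designed for the particular instance and may have any number of auxiliary arcs.

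The closest earlier lower bounds are those of Fiorini and Pashkovich [3]. They treat uncapacitated networks with one source and one sink, and pose the capacitated case as a problem. Bounds valid for all linear programs, such as that of Ref. 4, cannot help here, because the inventory problem is itself a small linear program. By Whitney's theorem [5], the potential differences of a nonplanar graph are not the circulations of a graph on the same edges, but this leaves auxiliary arcs uncontrolled. Our argument shows that each of many small nonplanar blocks forces the network to double.

The next section states the model, settles the one-period lag and constructs the examples. The section after it proves the lower bound and shows that large demands are needed. Three elementary facts are proved in the Appendix.

We make no claim about approximate formulations or about independent demands.

## Dynamic inventory model with a delivery lag

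### • *Stochastic program (without back orders)*

The demand histories form a rooted tree with $N$ nodes. Its leaves, the *scenarios*, have depth $k$. Node $s$ has probability $p_s>0$. If its depth is $t\ge1$, it specifies the demand $b_s\ge0$ of period $t$, and siblings have different demands. Write $s^i$ for the ancestor $i$ levels above $s$, and $s'=s^1$.

At each node of depth at most $k-\lambda-1$ an order $x_s$ is placed at unit price $c_s$. It becomes available $\lambda+1$ levels below, so $\lambda=0$ is the model of Ref. 1. With shortage $u_s$ and excess $v_s$, the problem is

$$V(c)=\min\sum_s p_s(c_sx_s+u_s) \tag{1}$$

subject to

$$b_s=v_{s'}+x_{s^{\lambda+1}}+u_s-v_s,\qquad x,u,v\ge0, \tag{2}$$

and $u_sv_s=0$, for every node other than the root. The initial stock and all undefined variables are zero. We have taken shortage cost 1 and holding cost 0, and we require $0<c_s<1$. Both cost assumptions of Ref. 1 then hold.

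Let $X_s$ and $S_s$ be the sums of the orders $x$ and of the sales $b-u$ on the path from the root to $s$. Then (2) becomes

$$X_{s'}\le X_s,\qquad S_s\le S_{s'}+b_s,\qquad S_s\le X_{s^{\lambda+1}}, \tag{3}$$

with slacks $x_s$, $u_s$ and $v_s$. The condition $u_sv_s=0$ says that

$$S_s=\min(S_{s'}+b_s,\;X_{s^{\lambda+1}}). \tag{4}$$

For given orders, (4) maximizes all the $S_s$ simultaneously. The condition can therefore be omitted without changing $V(c)$.

System (3) consists of difference constraints, a structure that also underlies Zipkin's analysis of lost sales [6]. For every lag, then, integer demands admit an integer optimum, and the *dual* program is a flow problem in which the prices enter the supplies. Our question concerns reductions of the kind found in Ref. 1, in which flows are decisions and prices are costs.

A *network* is a directed graph with real supplies at its nodes and with lower and upper bounds, possibly infinite, on its arcs. A *flow* always means a feasible flow. A network *represents* an instance if its arc costs and an additive constant can be chosen as affine functions of $c$ so that its minimum cost is $V(c)$ whenever all $c_s\in(0,1)$. The network may depend in any way on the tree, the demands and the probabilities.

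### • *Lag of at most one period*

**Proposition 1**

If $\lambda\le1$, every instance is represented by a network with at most $3N$ arcs. Its bounds are integers if the demands are.

**Proof**

We use the ordering of outcomes from Ref. 1. Number the children of $s$ so that $b_1<\dots<b_L$, and replace their sales constraints in (3) by

$$S_1-S_s\le b_1,\qquad 0\le S_l-S_{l-1}\le b_l-b_{l-1}\quad(2\le l\le L),\qquad S_L\le X_{s^\lambda}.$$

These inequalities imply the ones they replace, and they are satisfied under (4). Hence $V(c)$ is unchanged.

Form a graph with a vertex for each variable and an edge for each bounded difference. It has at most $3N$ edges. For an internal node $s$, let $\Gamma_s$ consist of the displayed edges and the edge $X_{s'}X_s$, together with the corresponding edges of all descendants. It meets the rest of the graph only in $S_s$ and $X_{s'}$.

We claim that $\Gamma_s$ with an added edge $S_sX_{s'}$ is planar. Take the wheel with rim $S_s,S_1,\dots,S_L,X_{s'}$ and hub $X_s$. It contains every edge belonging to $s$, because $X_{s^\lambda}$ is either $X_s$ or $X_{s'}$. By induction, each $\Gamma_l$ can be drawn beside the spoke $S_lX_s$. This proves the claim.

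At the root both ends of the added edge have value zero, and we contract it. The potential differences of a connected plane graph are exactly the circulations of its dual [5]. The dual graph, with the same bounds, is the required network. ∎

The same network serves for any other linear costs under which the condition $u_sv_s=0$ can be omitted.

### • *Lag of two or more periods*

Let variables $\xi_s$ be attached to the nodes of a rooted tree $T$. Consider a system of inequalities of the forms $\xi_d-\xi_a\le\beta$ and $\xi_d-\xi_a\ge\beta$. Here $a$ is a proper ancestor of $d$, $\beta$ is an integer, and every leaf occurs in some inequality. Call the system *narrow* if, for each node $s$, at most one ancestor three or more levels above $s$ shares an inequality with $s$ or with a descendant of $s$.

**Proposition 2**

Let $\lambda\ge2$, and let a narrow system have $I$ inequalities on a tree of height $h$. Let the integer $B$ bound all $|\beta|$, and suppose that some solution has all $|\xi_s|\le B$. Then there is an instance with lag $\lambda$, at most $6I$ equally likely scenarios, $k=h+2\lambda+2$ periods and integer demands polynomial in $B,I,k$, with the following property.

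From any network representing the instance one obtains a network with no more arcs and an affine map from its flows to solutions of the system. The image contains every solution with all $|\xi_s|\le B$.

**Proof**

Build the scenario tree in three steps.

1. Put a path above $T$ so that the root of $T$ has depth $\lambda$.
2. For each inequality, hang from $d$ a new path of $\lambda+1$ nodes, ending in a *test node* $\tau$. Mark the node $\hat a$ that lies $\lambda+1$ levels below $a$ on the way to $\tau$. Mark $\tau$ also if the inequality has the sign $\le$.
3. Give each marked node a new unmarked sibling. Extend all leaves to depth $k-1$ by unmarked paths. Give each node of that depth two children, and mark one of them.

There are at most $6I$ leaves. Every internal node has an unmarked child and a marked descendant of depth $k$.

No node strictly between $\hat a$ and $\tau$ is marked. Such a node would lie on the paths of two inequalities and hence in $T$. Their upper nodes would be distinct and at least $\lambda+1\ge3$ levels above it, contrary to narrowness.

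Put $M=2B+2N^2$ and number each set of siblings $0,1,2,\dots$. At a node other than a test node, let the demand be its number, increased by $2kM$ if the node is marked. At a test node let

$$b_\tau=M\cdot\operatorname{dist}(a,d)+\beta-\rho,$$

where $\rho<N^2$ is the total demand strictly between $\hat a$ and $\tau$. Since $N\le b_\tau<2kM$, siblings have different demands. The demands of the first $\lambda$ periods are zero.

Let $F$ be the set of solutions of (2) with $v_s=0$ at marked nodes and $u_s=0$ at unmarked nodes. Put $\xi_s=X_s-M(1+\operatorname{depth}s)$. On $F$ we have $S_{\hat a}=X_a$ and $S_{\tau'}=X_a+\rho$, so

$$v_\tau-u_\tau=\xi_d-\xi_a-\beta. \tag{5}$$

Thus every point of $F$ gives a solution of the system.

Conversely, take a solution bounded by $B$, put $\xi_s=0$ outside $T$, and determine the sales by (4). Each order is at least $M-2B\ge N$. After period $\lambda$, the stock facing each demand therefore lies between $N$ and $2kM$. This gives the conditions defining $F$ at all nodes other than test nodes. Equation (5) then holds and gives them at the test nodes.

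Next we find prices for which $F$ is the optimal set. Let $\varepsilon_s>0$ be the total probability of the scenarios through $s$ that have no marked node after $s$. Put $\omega_s=p_s$ if $s$ is marked and $\omega_s=p_s-\varepsilon_s$ otherwise. In both cases the $\omega$-values of the children of $s$ sum to $p_s-\varepsilon_s$. Define

$$p_sc_s^*=\sum_{t:\;t^{\lambda+1}=s}\omega_t .$$

By step 3, $0<c_s^*<1$. Subtracting the equations (2), with multipliers $\omega_s$, turns the objective at $c^*$ into

$$\text{constant}+\sum_{s\text{ marked}}\varepsilon_sv_s+\sum_{s\text{ unmarked}}\varepsilon_su_s .$$

Since $F$ is nonempty, it is the optimal set.

We now use a standard fact. Suppose that the objective of a linear program is affine in $c$ and that its minimum is finite near $c^*$. Then the supergradients of the minimum at $c^*$ are exactly the $c$-gradients of the objective at the optimal solutions.

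Apply this to (1) and to a representing network. It shows that $\{(p_sx_s):(x,u,v)\in F\}$ is an affine image of the set of flows optimal at $c^*$. These are the flows of the same network with some arcs fixed at their bounds. ∎

### • *A ring of nonplanar blocks*

Let $K_{3,3}$ have vertex classes $\{1,3,5\}$ and $\{2,4,6\}$, and let $G$ be obtained from it by deleting the edge $12$. Take copies $G_1,\dots,G_n$ of $G$, and identify vertices 1 and 2 of $G_i$ with vertices $t_{i-1}$ and $t_i$. Add an edge $o$ from $t_0$ to $t_n$, and orient the other edges arbitrarily. The resulting graph $H_n$ is simple and 2-connected, and $H_1=K_{3,3}$.

A *tension* is a vector $z$ with $z_j=\xi_{\text{head of }j}-\xi_{\text{tail of }j}$ for some vertex potentials $\xi$. Write $\|z\|=\max_j|z_j|$.

Call a network *standard* if every arc has lower bound zero and no upper bound. The usual substitutions make any network standard and at most double its number of arcs. For a positive integer $W$, a *$W$-model* of $H_n$ is a standard network with affine maps $z(f)$ and $y(f)$ having two properties.

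**(a)** For every flow $f$, the vector $z(f)$ is a tension, and

$$\sigma_{j\zeta}(f):=y_j(f)-(2\zeta+1)z_j(f)+\zeta(\zeta+1)\ge0$$

for all edges $j$ and integers $-W\le\zeta<W$.

**(b)** For every integer tension $z$ with $\|z\|\le W$, some flow $f^z$ has $z(f^z)=z$ and $y_j(f^z)=z_j^2$ for all $j$.

Note that $\sigma_{j\zeta}(f^z)=(z_j-\zeta)(z_j-\zeta-1)$.

**Proposition 3**

Let $W=2^r$ with $r\ge1$, and let $B=6nW$. There is a narrow system with $O(nr)$ inequalities, height $O(n+r)$ and constants bounded by $B$, together with affine maps $z,y$ of its variables, such that all solutions satisfy (a) and solutions bounded by $B$ supply the points required in (b).

**Proof**

Start the tree with the path $t_0,\dots,t_n$. Below $t_i$ hang vertex 3 of $G_i$, below it vertex 5, and below that the two children 4 and 6. Every edge $j$ of $H_n$ now joins a node $a$ to a descendant $d$. Let $z$ be the tension of the variables at these nodes.

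For each $j$, hang from $d$ a new path with variables $\eta_r^-,\eta_r^+,\dots,\eta_0^-,\eta_0^+$, in that order. Impose the following conditions:

- $\xi_a$ and $\xi_d$ lie in $[\eta_r^-,\eta_r^+]$;
- $\eta_i^-$ and $\eta_i^+-2^{i-1}$ lie in $[\eta_{i-1}^-,\eta_{i-1}^+]$, for $1\le i\le r$;
- $\eta_0^+-\eta_0^-\le1$.

The system is narrow, because the only distant ancestor that can be needed at each node is the following.

| Node | Distant ancestor |
|---|---|
| $t_i$ | $t_0$ |
| vertices 3, 4, 5, 6 of $G_i$ | $t_{i-1}$ |
| $\eta_r^-,\ \eta_r^+$ | $a$ |
| $\eta_{i-1}^-$ | none |
| $\eta_{i-1}^+$ | $\eta_i^-$ |

Put $\Delta_i=\eta_i^+-\eta_i^-$ and

$$y_j=\Delta_0+\sum_{i=1}^r(2^i\Delta_i-4^{i-1}).$$

Let $\varphi(t)=\max_{\zeta\in\mathbb Z}[(2\zeta+1)t-\zeta(\zeta+1)]$, which interpolates $t^2$ linearly between integers. It is even, increases with $|t|$, and satisfies

$$\varphi(t)=\varphi(t-2^{i-1})+2^it-4^{i-1}.$$

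Every solution has $\Delta_r\ge|z_j|$, $\Delta_{i-1}\ge|\Delta_i-2^{i-1}|$ and $\varphi(\Delta_0)=\Delta_0$. Hence $y_j\ge\varphi(z_j)$, which is (a).

If $\|z\|\le W$, take $\xi_{t_0}=0$ and make each successive interval as short as possible. Then $0\le\Delta_i\le2^i$, equality holds throughout, and all variables are bounded by $B$. This gives (b). ∎

Folding of this kind is due to Ben-Tal and Nemirovski [7] and, for the square function, to Yarotsky [8]. Zadeh's networks [9] are an earlier source of exponentially many breakpoints.

## Size of a network model

### • *Positions and types*

Fix $n\ge2$, integers $R\ge1$ and $W\ge7R$, and a $W$-model of $H_n$ with $m$ arcs and no isolated nodes. We shall show that either half of the network already models $H_{n-1}$, or $m$ is large in terms of $R$. From here on, *nodes* and *arcs* belong to the network, and *vertices* and *edges* belong to $H_n$.

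Fix the flows $f^z$. An arc is *used at $z$* if $f^z$ is positive on it. Let $\Lambda(\nu)$ be the prescribed net inflow at node $\nu$. For a function $\psi$ on the nodes, let $\nabla\psi(e)$ be its value at the head of $e$ minus its value at the tail. Every flow satisfies $\sum_ef_e\nabla\psi(e)=\sum_\nu\Lambda(\nu)\psi(\nu)$.

Write $z[g]$ and $y[g]$ for the linear parts of the two maps, applied to an arc vector $g$ or to a single arc. After composing with a projection onto the space of tensions, we may assume that every $z[e]$ is a tension.

Each $\sigma_{j\zeta}$ has minimum zero over the flows. By duality there are node potentials $\pi_{j\zeta}$ such that

$$w_{j\zeta}(e):=y_j[e]-(2\zeta+1)z_j[e]-\nabla\pi_{j\zeta}(e)\ge0,\qquad \sigma_{j\zeta}(f)=w_{j\zeta}\cdot f. \tag{6}$$

This is Yannakakis's factorization of slacks [10], in a form also used in Ref. 3. For $|\zeta|<W$ put $\psi_{j\zeta}=(\pi_{j,\zeta-1}-\pi_{j\zeta})/2$. Subtracting two instances of (6) gives

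$$z_j[e]=\nabla\psi_{j\zeta}(e)\quad\text{whenever}\quad w_{j,\zeta-1}(e)=w_{j\zeta}(e)=0. \tag{7}$$

In particular, (7) applies if $e$ is used at $z$ and $z_j=\zeta$.

We concentrate on the last block $G=G_n$. Tensions of $H_n$ that vanish on the other blocks are identified with tensions of $K_{3,3}=G+o$. Let $\mathcal Z$ be the set of such integer tensions with $\|z\|\le R$.

Let $Q$ be the space of real vectors on the edges of $G$, modulo the tensions of $G$. Let $q_j\in Q$ be the class of the $j$th unit vector. The *position* of node $\nu$ at $z$ is

$$P^z(\nu)=\sum_{j\in G}\psi_{j,z_j}(\nu)\,q_j .$$

By (7), the two ends of an arc used at $z$ have the same position, which we call the position of the arc.

For $j\in G$, an arc has *type $j$* if $w_{j\zeta}(e)>0$ for some $-R-1\le\zeta\le R$. It has *type $o$* if $w_{o\zeta}(e)>0$ for some $|\zeta|\le4R$. An arc may have several types, and it is *neutral* if it has none. If an arc lacks type $j\in G$, then (7) applies for all $|\zeta|\le R$. The ends of a neutral arc therefore have equal positions at every $z\in\mathcal Z$. At every $z\in\mathcal Z$ some arc of type $o$ is used, because $\sigma_{o,4R}(f^z)>0$.

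A node set $K$ is *closed at $z$* if no arc used at $z$ enters or leaves it. Let $f_K^z$ be the restriction of $f^z$ to the arcs inside $K$, and define the *loads*

$$L_{j\zeta}(K,z)=w_{j\zeta}\cdot f_K^z .$$

They lie between 0 and $\sigma_{j\zeta}(f^z)$. We say that $K$ *carries* a type at $z$ if an arc of that type inside $K$ is used at $z$.

A *bond* $C$ is a minimal cut of $K_{3,3}$. A *step across $C$* changes all potentials on one side of $C$ by the same amount, $+1$ or $-1$. Write $\langle C\rangle$ for the span of the $q_i$ with $i\in C\setminus\{o\}$. A step across $C$ changes positions only by elements of $\langle C\rangle$.

Suppose that integer tensions $z,z'$ of $K_{3,3}$, of norm at most $3R$, differ by a step across $C$, and that $K$ is closed at both. Then there is one number $\mu$ such that

$$L_{i\zeta}(K,z')-L_{i\zeta}(K,z)=\mu\,[\sigma_{i\zeta}(f^{z'})-\sigma_{i\zeta}(f^z)]\quad\text{for all }i,\zeta. \tag{8}$$

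To see this, observe that $g=f_K^{z'}-f_K^z$ is a circulation, so $w_{i\zeta}\cdot g=y_i[g]-(2\zeta+1)z_i[g]$. This quantity vanishes whenever $\sigma_{i\zeta}$ vanishes at both flows. For an edge $i\notin C$ of $H_n$ there are two such values of $\zeta$, and so $z_i[g]=y_i[g]=0$. Thus $z[g]$ is a tension supported on a bond, and it equals $\mu(z'-z)$ for some $\mu$. For $i\in C$, the value $\zeta=\min(z_i,z_i')$ gives $y_i[g]=\mu(z_i'^2-z_i^2)$. Equation (8) follows.

We use two consequences.

**(i)** If $i\notin C$, then $K$ carries type $i$ at $z$ if and only if it does so at $z'$.

**(ii)** If $K$ does not carry type $o$ at $z$, it does not carry type $o$ at $z'$. If in addition $o\in C$, all its loads are unchanged.

Statement (i) is immediate, and it covers (ii) when $o\notin C$. When $o\in C$, the bracket in (8) for $i=o$ has opposite nonzero signs at $\zeta=4R$ and $\zeta=-4R$. Both loads start at zero and remain nonnegative, so $\mu=0$.

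### • *Arcs of type $o$ in two positions*

**Proposition 4**

Suppose that at some $z^*\in\mathcal Z$ two used arcs of type $o$ have different positions. Then $H_{n-1}$ has a $(W-2R)$-model with at most $m/2$ arcs.

**Proof**

Consider the two sets of nodes that occupy these positions at $z^*$. One of them, $K$, contains at most $m/2$ arcs.

Let $\tilde z$ be an integer tension of $H_{n-1}$ with $\|\tilde z\|\le W-2R$. Extend it by zero on $G$, and put $z=z^*+\tilde z$. In this proof $z$ ranges over these tensions. All have $\|z\|<W$ and give the same positions as $z^*$, so $K$ is closed at each. Keep only the nodes of $K$, with their supplies, and the arcs inside $K$ that are used at some such $z$. Every $f_K^z$ is a flow of this subnetwork.

By (7),

$$z_j[f_K^z]=\sum_{\nu\in K}\Lambda(\nu)\,\psi_{j,z_j}(\nu).$$

The right side depends only on $z_j$, and it is constant for $j\in G$. The left sides form a tension of $H_n$. Their signed sum around any cycle of $H_{n-1}$ is therefore constant, since a cycle through $o$ can be completed by a path in $G$. Any two edges of $H_{n-1}$ lie on a common cycle, so fact A2 of the Appendix gives one number $\mu$ with

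$$z_j[f_K^z]=\mu z_j+\text{constant}\qquad(j\in H_{n-1}).$$

Take any two of our tensions whose $j$th coordinates are $\zeta$ and $\zeta+1$. The difference $g$ of their restricted flows is a circulation with $w_{j\zeta}\cdot g=0$. Hence $y_j[g]=(2\zeta+1)\mu$, and so $y_j[f_K^z]=\mu z_j^2+\text{constant}$. It follows that

$$L_{j\zeta}(K,z)=\mu(z_j-\zeta)(z_j-\zeta-1) \tag{9}$$

for every value $\zeta$ attained by $z_j$, because the two sides differ by a constant and both vanish at $z_j=\zeta$. Since $W\ge7R$, the coordinate $z_o$ attains every $|\zeta|\le4R$. Since $K$ carries type $o$ at $z^*$, we obtain $\mu>0$.

For any flow $f$ of the subnetwork put $g=f-f_K^{z^*}$, and define

$$\tilde z_j(f)=z_j[g]/\mu,\qquad \tilde y_j(f)=(y_j[g]-2z_j^*z_j[g])/\mu\qquad(j\in H_{n-1}).$$

Every retained arc satisfies (7) for $j\in G$ and $\zeta=z_j^*$. Thus $z[g]$ vanishes on $G$, and $\tilde z(f)$ is a tension of $H_{n-1}$. By (6) and (9), the slack of inequality $(j,\zeta)$ for the new maps is $w_{j,\zeta+z_j^*}\cdot f/\mu\ge0$. This proves (a). At $f=f_K^z$ the new maps take the values $\tilde z_j$ and $\tilde z_j^2$, which proves (b). ∎

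### • *Arcs of type $o$ in one position*

In the remaining case we show that single paths of the network must encode the value of a coordinate $z_j$. A small network has too few shortest paths to do so.

**Proposition 5**

Suppose that at every $z\in\mathcal Z$ all used arcs of type $o$ have the same position $O(z)$. Then

$$2R+1\le(4m)^{\log_2m+5}.$$

**Proof**

Let $Z$ be the cycle $3456$ of $G$. A *cluster* is a connected component of the graph formed by all the nodes and the neutral arcs, with directions ignored. A node is a *terminal* if the sum of $\Lambda$ over its cluster is nonzero. At every $z$, some used arc enters or leaves the cluster of a terminal, and this arc is not neutral.

*Step 1. An arc of type $j\in G$ used at $z\in\mathcal Z$ has its position on the line $O(z)+\mathbb Rq_j$.*

Let $C$ be a bond containing $j$ and $o$, and let $\chi$ be the change of tension in a step across $C$. Form the graph of all arcs used at some $z+t\chi$, with $t$ an integer and $|t|\le2R$. Let $K$ be the component containing the given arc.

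Suppose that $K$ does not carry type $o$ at $z$. By (ii), its loads are independent of $t$. For each $-R-1\le\zeta\le R$, the slack $\sigma_{j\zeta}$ vanishes at some $t$. All the corresponding loads are then zero at $t=0$, although $K$ carries type $j$. This is a contradiction.

Hence $K$ contains a node at position $O(z)$. Each arc defining $K$ has ends with equal positions at some $z+t\chi$, so all positions in $K$ at $z$ are congruent modulo $\langle C\rangle$. The given arc therefore lies in $O(z)+\langle C\rangle$. This holds for every such bond, and fact A1(a) completes the step.

In particular, every terminal lies on one of these lines. For $j\in Z$ and any node $\nu$, define $\gamma_j(\nu,z)=\gamma$ if $P^z(\nu)=O(z)+\gamma q_j$, and put $\gamma_j(\nu,z)=0$ if $\nu$ is not on that line.

*Step 2. For a terminal $\nu$ and $j\in Z$, the number $\gamma_j(\nu,z)$ depends only on $z_j$.*

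First let $z,z'\in\mathcal Z$ differ by a step across the bond $C$ around a single vertex that is not an end of $j$. By symmetry, it suffices to show that a nonzero value $\gamma=\gamma_j(\nu,z)$ is preserved.

Let $K_0$ be the set of nodes whose positions are not congruent to $O(z)$ modulo $\langle C\rangle$. This set is the same at $z$ and $z'$, and it is closed at both. It does not carry type $o$ at $z$, and by (ii) it does not at $z'$. Hence $O(z')\equiv O(z)$ modulo $\langle C\rangle$. By Step 1, $K_0$ carries no type in $C$ at either tension. By A1(c), $\nu\in K_0$.

Let $K\subseteq K_0$ be the component of $\nu$ in the graph of arcs that are neutral or are used at $z$ or $z'$. None of these arcs has a type in $C$, and the two tensions agree outside $C$. By (7), all nodes of $K$ have one position at $z$ and one position at $z'$.

Since $\nu$ is a terminal, $K$ carries some type at $z$. By Step 1 and A1(b), this type is $j$. By (i), $K$ also carries type $j$ at $z'$, so $P^{z'}(\nu)=O(z')+\gamma'q_j$ for some $\gamma'$. Now $(\gamma'-\gamma)q_j\in\langle C\rangle$, and A1(c) gives $\gamma'=\gamma$.

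It remains to connect any two tensions of $\mathcal Z$ having $z_j=\zeta$ by such steps. Fix the potentials at the ends of $j$ at 0 and $\zeta$. While some potential lies above the interval between these values, lower a largest one by 1. Treat potentials below the interval in the same way. These steps stay in $\mathcal Z$, and within the interval the four free potentials can be changed at will.

We may now write, for terminals $\nu$, edges $j\in Z$ and $|\zeta|\le R$,

$$\theta_j(\nu,\zeta)=\psi_{j\zeta}(\nu)-\gamma_j(\nu,z),\qquad\text{where }z_j=\zeta .$$

*Step 3. Differences of the $\theta_j$ are affine in $\zeta$, and they are not all constant.*

Fix $j\in Z$. Since $\gamma_j$ is determined by position, $\nabla\gamma_j$ vanishes on used arcs. By (7), for $z\in\mathcal Z$ with $z_j=\zeta$,

$$\zeta+\text{constant}=z_j[f^z]=\sum_\nu\Lambda(\nu)\,[\psi_{j\zeta}(\nu)-\gamma_j(\nu,z)].$$

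Within a cluster, $\gamma_j$ is constant and the differences of $\psi_{j\zeta}$ do not depend on $\zeta$. A cluster whose total inflow is zero thus contributes a constant. Therefore

$$\sum_{\nu\text{ terminal}}\Lambda(\nu)\,\theta_j(\nu,\zeta)=\zeta+\text{constant}. \tag{10}$$

In particular, a terminal $\nu_0$ exists.

The signed sum around $Z$, with signs $\epsilon_i$, is a linear functional on $Q$ that annihilates every $q_i$ with $i\notin Z$. Apply it to the position of a terminal $\nu$. By Step 1 and A1(b), the sum $\sum_{i\in Z}\epsilon_i\theta_i(\nu,z_i)$ equals the value of the functional at $O(z)$. It is therefore the same for all terminals. Fact A2 gives numbers $\kappa(\nu)$, constant on each cluster, with

$$\theta_j(\nu,\zeta)-\theta_j(\nu_0,\zeta)=\kappa(\nu)\,\zeta+\text{constant}. \tag{11}$$

The inflows of the terminals sum to zero, so (10) yields $\sum_{\nu\text{ terminal}}\Lambda(\nu)\kappa(\nu)=1$.

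*Step 4. Counting shortest paths.*

For each integer $|\zeta|\le R$ choose $z\in\mathcal Z$ with $z_j=\zeta$. Contract the clusters, and decompose $f^z$ into cycles and into paths between clusters of terminals. Since $\sum\Lambda\kappa\ne0$, some path joins clusters with different values of $\kappa$.

Enlarge the original network by a reversed copy of each neutral arc, with $y_j[e]$ and $z_j[e]$ negated. The path lifts to a directed walk between terminals $\nu_1,\nu_2$ with $\kappa(\nu_1)\ne\kappa(\nu_2)$. It consists of used arcs, neutral arcs and reversed neutral arcs, so its ends have the same position at $z$. By (7) and (11), the sum of $z_j[e]$ along it is

$$[\kappa(\nu_2)-\kappa(\nu_1)]\,\zeta+\text{a constant depending only on }\nu_1,\nu_2. \tag{12}$$

Give each arc the length $y_j[e]-t\,z_j[e]$. At $t=2\zeta-1$ and $t=2\zeta+1$, the reduced lengths (6) are nonnegative on all arcs, including the reversed ones, and they vanish on the walk. Taking convex combinations, we see that throughout this interval there is no negative cycle and the walk is shortest. The distance from $\nu_1$ to $\nu_2$ has there the negative of (12) as its slope.

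There are at most $2m$ nodes, so one pair $\nu_1,\nu_2$ occurs for at least $(2R+1)/(2m)^2$ values of $\zeta$. These values give different slopes. Fact A3 bounds their number by $(4m)^{\log_2m+3}$, and the proposition follows. ∎

### • *The lower bound*

**Proposition 6**

Let $n\ge1$.

1. For every $\lambda\ge2$ there is an instance with lag $\lambda$, $O(n^3)$ equally likely scenarios, $O(n^2+\lambda)$ periods and integer demands of $O(n^2+\log\lambda)$ digits, such that every network representing it has at least $2^{n-1}$ arcs.
2. There is a system of $O(n^3)$ difference constraints, whose graph has treewidth at most three, such that every network whose flows map affinely onto its solution set has at least $2^{n-1}$ arcs.

**Proof**

Put $R=2^{(n+2)(n+5)}$, and let $W=2^r$ be the least power of two with $W\ge(2n+5)R$. Then $r=O(n^2)$.

Suppose that $H_n$ has a $W$-model with fewer than $2^n$ arcs. The inequality of Proposition 5 fails for every $m<2^n$. Proposition 4 therefore applies $n-1$ times in succession, and the parameter $W$ never falls below $7R$. The result is a model of $H_1$ with fewer than two arcs. This is impossible, because the points $(\zeta,\zeta^2)$ are not collinear. Hence every $W$-model of $H_n$ has at least $2^n$ arcs.

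Take the system of Proposition 3 and, for part 1, the instance obtained from it by Proposition 2. In either part, the given network yields a $W$-model with at most twice as many arcs. This proves both bounds.

Finally, a narrow system has treewidth at most three. Assign to each tree node $s$ the bag consisting of $s$, $s^1$, $s^2$ and its one distant ancestor. These bags form a tree decomposition. ∎

Both thresholds are exact. Proposition 1 covers the smaller lags. Graphs of treewidth at most two are planar, so their difference constraints have flow formulations of linear size.

### • *Small demands*

The examples have exponentially large demands. The usual conversion of a dynamic program into a shortest-path problem shows why.

**Proposition 7**

If the demands are integers whose sum on every scenario is at most $D$, the instance is represented by a network with at most $N(D+1)^{(\lambda+2)(2+\log_2N)}$ arcs.

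**Proof**

System (3) has an integer optimum. Truncating the $X_s$ at $D$ and applying (4) gives one with all values in $\{0,\dots,D\}$.

Visit the scenario tree depth first, always taking a largest subtree last. At any moment, at most $1+\log_2N$ visited nodes have an unvisited child. For each of these nodes, record the $\lambda+2$ values $S_s,X_s,X_{s^1},\dots,X_{s^\lambda}$.

Let the possible records after each visit form one layer of a network. An arc chooses the values $S_s,X_s$ of the next tree node subject to (3), and it costs $p_s(c_sx_s+u_s)$. The paths from the first layer to the last correspond to the integer solutions of (3) in the stated range. A unit flow of minimum cost therefore has cost $V(c)$, and counting records and choices gives the bound. ∎

For a fixed lag, a lower bound of the form $2^{N^{\Omega(1)}}$ thus requires integer demands with $N^{\Omega(1)}$ digits.

## Summary

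For the model without back orders, with correlated demands and prices that depend on past demand, the network formulation of Ref. 1 extends to a lag of one period at linear size. At every fixed longer lag, an exact formulation with arc costs affine in the prices can require $2^{\Omega(S^{1/3})}$ arcs for $S$ scenarios. Integer optima persist for integer demands, and flow algorithms can still be applied to the dual program. We have not determined whether the exponent $1/3$ can be improved.

## Appendix

**A1.** *The vectors $q_j$ have the following properties.*

(a) *For $j\in G$, the spaces $\langle C\rangle$, taken over the bonds containing $j$ and $o$, intersect in $\mathbb Rq_j$.*

(b) *For $j\in Z$, the vector $q_j$ is parallel to no other $q_i$.*

(c) *If $j\in Z$ and $C$ is the bond around a vertex that is not an end of $j$, then $q_j\notin\langle C\rangle$.*

The space $Q$ has dimension $8-5=3$. Each cycle of $G$ defines a functional on $Q$ that annihilates exactly those $q_i$ whose edges are off the cycle. Every edge lies on a cycle, so no $q_i$ is zero. By symmetry it suffices to treat the edges $14$ and $34$.

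For $j=14$, take the bond around vertex 1. This vertex has degree two in $G$, so $\langle C\rangle=\mathbb Rq_j$.

For $j=34$, take the bonds around $\{1,4\}$ and $\{2,3\}$. They avoid the cycles $2365$ and $1456$, respectively. The two functionals are independent and annihilate $q_j$, which proves (a). These cycles together cover the other seven edges, which proves (b). For (c), edge $34$ lies on the cycles $3456$, $3416$ and $3452$, and each of the vertices $1,2,5,6$ is missed by one of them.

**A2.** *Let $Z$ be a cycle of a simple graph, with signs $\epsilon_j$, and let $R\ge1$ be an integer. Suppose that $\sum_{j\in Z}\epsilon_jA_j(z_j)$ is constant over the integer tensions with $\|z\|\le R$. Then the functions $A_j$ are affine on the integers of $[-R,R]$ and have a common slope.*

This is a discrete form of Pexider's equation. Let $|\zeta|<R$. Give the head of $j$ potential $\zeta$ or $\zeta+1$, its tail potential 0 or 1, and all other vertices potential 0. In the alternating sum of the four equations every other edge cancels, leaving $A_j(\zeta+1)-2A_j(\zeta)+A_j(\zeta-1)=0$. Raising the potential of a single vertex of $Z$ from 0 to 1 then shows that consecutive edges have equal slopes.

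**A3** (Gusfield [11]). *Let a directed graph have at most $2m$ nodes and $2m$ arcs, with lengths affine in $t$. On an interval where there is no negative cycle, each finite distance has at most $(4m)^{\log_2m+3}$ slopes.*

Let $n_i$ be the largest number of affine functions needed to express, as their minimum, the least length of a walk with at most $2^i$ arcs between two given nodes. Then $n_0\le4m$. Splitting a walk at a middle node gives $n_{i+1}\le2m\cdot2n_i$, because a sum of two concave piecewise linear functions has no more pieces than the two together. Taking $i=\lceil\log_22m\rceil$ proves the bound.
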